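# The Optimal Value Function and Its Alternatives: Commuting Elimination Rules for Convex and Nonconvex Functions on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nam, Hoang and Rector derived much of convex subdifferential calculus from one operation, the optimal value function. We ask which other ways of eliminating a variable can take its place. A *rule* is a monotone functional that commutes with the addition of constants. We consider convexity-preserving rules on the continuous convex functions on a compact convex set, and arbitrary rules on the continuous functions on a compact space. In both cases we prove that two rules, neither of which is a point evaluation up to a constant, can be applied in either order exactly when both are optimal value functions, both are penalized maxima, both are integrals, or both are log-exponential integrals with the same exponent. We also show that the Mordukhovich subgradient estimate characterizes optimal value functions among all rules, that Fubini's theorem and the minimax theorem are the only nontrivial interchange theorems for rules on saddle functions, and that every interchange inequality for rules on all continuous functions comes from one of the equalities above.

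**Key words.** optimal value function, subgradient, convexity-preserving operation, minimax theorem, log-concave measure.

## 1 Introduction

Since the work of Fenchel, Moreau and Rockafellar, convex analysis has been organized around operations that produce new convex functions from old ones, each with its own subdifferential formula. Nam, Hoang and Rector [13] observed that sums, maxima, compositions and infimal convolutions are all instances of the *optimal value function*
$$\mu(x)=\inf\{\varphi(x,y)\mid y\in F(x)\}.$$
They called it a convex function generator and obtained calculus rules from a single formula for $\partial\mu$, using the nonconvex constructions of Mordukhovich [12].

Three properties make this generator work. It preserves convexity. Terms that do not depend on $y$ pass through it. Finally, several variables can be eliminated in any order, so repeated use of the generator is again a single use. Partial minimization is not alone in having these properties. They are shared by the maximum, the integral, and the marginal $-\log\int e^{-\varphi(x,y)}\,dy$ of Prékopa [14]. It is natural to ask for the complete list, and for the property that singles out the optimal value function.

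We answer both questions for continuous real-valued functions on compact sets of any dimension. Up to additive constants, the list is a one-parameter family:
$$\min_y\,(f+w)\quad(\beta=-\infty),\qquad \frac1\beta\log\int e^{\beta f}d\nu\quad(\beta\in\mathbb R),\qquad \max_y\,(f-w)\quad(\beta=\infty),$$
where $\beta=0$ stands for $\int f\,d\nu$. Call a monotone functional that commutes with the addition of constants a *rule*. Our main result, Theorem 4.4, states that two nontrivial convexity-preserving rules commute on jointly convex functions if and only if they belong to this family with the same $\beta$. The same proof classifies arbitrary rules that commute on all continuous functions. No smoothness, strict monotonicity, symmetry or reference measure is assumed.

Three further results complete the picture. Theorem 3.4 is a converse of the subgradient formula in [13]: a rule obeys the Mordukhovich estimate for marginal functions only if it is an optimal value function. Theorem 4.7 describes all interchange inequalities for rules on continuous functions, such as weak duality and Minkowski's integral inequality. Theorem 4.8 shows that on saddle functions the only nontrivial interchange theorems for rules are Fubini's theorem and the minimax theorem.

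The closest earlier results concern other classes of functionals. For continuous, strictly monotone functions of finitely many variables, commutation is the bisymmetry equation studied by Aczél [1] and by Aczél and Maksa [2]. Strict monotonicity excludes minima and maxima. Hu and Li [7] treated commutation for sublinear expectations, where only integrals and maxima appear. Kupper and Schachermayer [11] characterized the entropic risk measures by law invariance and time consistency. Schep [15] characterized Minkowski's inequality up to a constant for Banach function norms through $p$-convexity and $p$-concavity. Theorem 4.7 is an exact counterpart that needs no triangle inequality. These works allow arbitrary test functions. Convex functions cannot be modified freely on a subset, and our proof uses only smooth perturbations of sums $h(x)+f(y)$. Operators on convex functions have been classified under other hypotheses, namely order isomorphism [4, 9] and additivity with equivariance [6].

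Two of our tools are borrowed. Testing a monotone operator with touching parabolas comes from the theory of viscosity solutions [3, 5]. The representation of functionals that preserve maxima comes from idempotent analysis [10].

Section 2 fixes the terminology. Section 3 characterizes optimal value functions through their subgradients, and Section 4 contains the interchange theorems.

## 2 Definitions and preliminaries

Let $\mu$ be locally Lipschitz on an open subset of $\mathbb R^d$. Its *Fréchet subdifferential* $\widehat\partial\mu(\bar x)$ consists of all $u$ with
$$\mu(x)\ge\mu(\bar x)+\langle u,x-\bar x\rangle-o(|x-\bar x|).$$
The *Mordukhovich subdifferential* $\partial\mu(\bar x)$ consists of the limits of Fréchet subgradients at points tending to $\bar x$. The *Clarke subdifferential* $\partial_C\mu(\bar x)$ is its convex hull. For convex $\mu$ all three equal the subdifferential of convex analysis; see [12].

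We treat two cases together.

* **Convex case.** $Q$ is a nonempty compact convex subset of a Hausdorff locally convex space, and $\mathcal F(Q)$ is the set of continuous convex functions $Q\to\mathbb R$. A *coordinate* is a continuous affine function on $Q$.
* **Continuous case.** $Q$ is a nonempty compact Hausdorff space, and $\mathcal F(Q)=C(Q)$. A *coordinate* is any continuous function on $Q$.

In both cases the coordinates separate points. The letter $P$ denotes a second set of the same kind.

**Definition 2.1.** A *rule* on $Q$ is a functional $\Psi\colon\mathcal F(Q)\to\mathbb R$ such that
$$f\le g\ \Rightarrow\ \Psi(f)\le\Psi(g),\qquad \Psi(f+c)=\Psi(f)+c\quad(c\in\mathbb R).$$
For a function $\varphi(x,y)$ we write $(\Psi_y\varphi)(x):=\Psi(\varphi(x,\cdot))$. In the convex case, $\Psi$ *preserves convexity* if $\Psi_y\varphi$ is convex for every continuous convex $\varphi$ on $[0,1]\times Q$.

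By restriction to segments, $[0,1]$ may be replaced here by any convex set. Every rule satisfies
$$\min(g-f)\le\Psi(g)-\Psi(f)\le\max(g-f),\tag{2.1}$$
so it is nonexpansive for the uniform norm.

For $\beta\in\mathbb R$ consider the increasing, mutually inverse functions
$$\theta_\beta(r):=\frac{e^{\beta r}-1}{\beta},\qquad \ell_\beta(r):=\frac{\log(1+\beta r)}{\beta},$$
both equal to $r$ when $\beta=0$. We omit the subscript when $\beta$ is fixed. Note that
$$\theta(a+b)=\theta(a)+e^{\beta a}\theta(b).\tag{2.2}$$

**Definition 2.2.** A rule $\Psi$ has *type* $\beta\in\mathbb R$ if
$$\Psi(f)=c+\ell_\beta\Big(\int\theta_\beta(f)\,d\nu\Big)$$
for a constant $c$ and a Radon probability measure $\nu$. It has *type* $-\infty$ if $\Psi(f)=\min(f+w)$, and *type* $\infty$ if $\Psi(f)=\max(f-w)$, for a proper lower semicontinuous $w\colon Q\to(-\infty,\infty]$. It is *trivial* if $\Psi(f)=f(\bar y)+c$ for some $\bar y$ and $c$.

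The rules of type $-\infty$ are the optimal value functions. A trivial rule has every type.

A *chart* is a finite list $\pi=(\zeta_1,\dots,\zeta_n)$ of coordinates, viewed as a mapping $Q\to\mathbb R^n$. Let $V_\pi$ be the space of $C^2$ functions defined near $\pi(Q)$, with the $C^2$ seminorm on $\pi(Q)$. When a rule is applied, we write $f$ for $f\circ\pi$. In the convex case let $W_\pi$ consist of the $f\in V_\pi$ whose Hessian is positive definite on $\pi(Q)$. In the continuous case let $W_\pi:=V_\pi$.

The set $W_\pi$ is open and convex. Its uniform closure in $\mathcal F(Q)$ contains $0$ and grows when coordinates are appended to $\pi$, as one sees by adding $\varepsilon|\pi|^2$. The union of all $W_\pi$ is uniformly dense in $\mathcal F(Q)$. Indeed, a continuous convex function is a uniform limit of finite maxima $\max_i\zeta_i$ of coordinates, and such a maximum is approximated by $\varepsilon\log\sum_i e^{\zeta_i/\varepsilon}+\varepsilon|\pi|^2$.

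We need two elementary facts.

**(F1)** *If a continuous function $N$ on an interval is not concave, then there are an interior point $s_0$, a number $a$ and $\kappa>0$ such that*
$$N(s_0+s)\ge N(s_0)+as+\kappa s^2\quad\text{for small }|s|.$$
To see this, subtract from $N$ a chord that lies somewhere strictly above it, together with a small multiple of $s^2$. The difference has an interior minimum on the interval of the chord.

**(F2)** *Let $\mathcal D$ be an upward directed family of nonnegative continuous functions whose supremum is the indicator function $\delta(\cdot;K)$ of a nonempty closed set $K$. For $w$ and $\nu$ as above and $\beta<0$,*
$$\sup_{\rho\in\mathcal D}\min(\rho+w)=\min_Kw,\qquad \inf_{\rho\in\mathcal D}\int e^{\beta\rho}d\nu=\nu(K).$$
This follows from compactness and the regularity of $\nu$. If $K$ is also convex, separation shows that the nonnegative continuous convex functions vanishing on $K$ form such a family. We denote it by $\mathcal D_K$.

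## 3 Characterizing Optimal Value Functions via Mordukhovich Subgradients

We begin by showing that preservation of convexity alone is far from forcing a rule to have a type.

**Example 3.1.** Convex combinations and finite maxima of convexity-preserving rules are again such rules. Thus $\Psi(f)=\frac12(\min f+\max f)$ preserves convexity on $Q=[0,1]$.

This rule has no type. Indeed, $r\mapsto\Psi(ry)=r/2$ is linear, whereas this function is not affine for any nontrivial rule of nonzero type. Type $0$ is excluded by $\Psi(0)=0$, $\Psi(y^2)=\Psi((1-y)^2)=\frac12$ and $\Psi(y^2+(1-y)^2)=\frac34$.

Call $\nu$ *log-concave* if $\nu((1-t)A+tB)\ge\nu(A)^{1-t}\nu(B)^t$ for all nonempty compact convex $A,B\subseteq Q$ and $0<t<1$.

**Proposition 3.2.** *In the convex case the following hold.*

(i) *A functional on $\mathcal F(Q)$ that preserves convexity is automatically monotone.*

(ii) *Every rule of type $\beta\in[0,\infty]$ preserves convexity. A rule of type $\beta\in(-\infty,0)$ does so if and only if $\nu$ is log-concave. A rule of type $-\infty$ does so if and only if $w$ is convex.*

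**Proof.** (i) Let $f\le g$. The function $t\mapsto\Psi(\max\{f,g-t\})$ is convex on $[0,\infty)$ and eventually equals $\Psi(f)$. Hence it is nonincreasing, and its value at $0$ is $\Psi(g)$.

(ii) Rules of type $\beta\ge0$ are convex and monotone functionals, so they preserve convexity. For type $-\infty$ with convex $w$, see [13, Proposition 3.5]. Let $\nu$ be log-concave, and rescale to $\beta=-1$. Then
$$\int e^{-\varphi(t,y)}d\nu(y)=\int_{\mathbb R}e^{-r}\,\nu\{y\mid\varphi(t,y)\le r\}\,dr,$$
and the last integrand is log-concave in $(t,r)$. Marginals of log-concave functions are log-concave [14], so $\Psi_y\varphi$ is convex.

Conversely, put $K_t:=(1-t)A+tB$ and $K:=\{(t,y)\mid 0\le t\le1,\ y\in K_t\}$. If $\Psi$ preserves convexity, then $t\mapsto\sup_{\rho\in\mathcal D_K}\Psi(\rho(t,\cdot))$ is convex. By (F2) this function equals $c+\beta^{-1}\log\nu(K_t)$ or $\min_{K_t}w$, according to the type. In the second case take $A$ and $B$ to be singletons. $\square$

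The next criterion is used in all our main proofs. Given a rule $\Psi$, a function $f\in\mathcal F(Q)$ and a coordinate $\zeta$, define
$$m(t):=\min_{z\in\mathbb R}\Psi\big(f+t(\zeta-z)^2\big),\qquad t\ge0.\tag{3.1}$$
By monotonicity the minimum is attained in $[\min\zeta,\max\zeta]$. Thus $m$ is nondecreasing and Lipschitz, with $m(0)=\Psi(f)$. Adding a constant to $\zeta$ does not change $m$. For a fixed $t$ we may therefore assume that the minimum is attained at $z=0$, and we then say that $\zeta$ is *centered at $t$*.

**Proposition 3.3.** *Suppose that $m'(t)\le0$ for almost all $t>0$ whenever $f\in W_\pi$ and $\zeta$ is a component of the chart $\pi$. Then $\Psi$ has type $-\infty$.*

**Proof.** These functions $m$ are constant. By density and (2.1), $m$ is constant for every $f\in\mathcal F(Q)$ and every coordinate.

Fix $f$, a chart $\pi$ and $t>0$. Treating the components of $\pi$ one at a time, we find $z\in\mathbb R^n$ with $\Psi(f+4t|\pi-z|^2)=\Psi(f)$. If $\pi(y)$ is a point of $\pi(Q)$ nearest to $z$, then $|\pi-\pi(y)|\le2|\pi-z|$ on $Q$. Hence the compact set
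$$S_{\pi,t}:=\{y\in Q\mid \Psi(f+t|\pi-\pi(y)|^2)\le\Psi(f)\}$$
is nonempty. These sets shrink as $t$ grows and as coordinates are appended, so they have a common point $\bar y$.

Take $g\in\mathcal F(Q)$ and $\varepsilon>0$. The compact set where $g-f\ge g(\bar y)-f(\bar y)+\varepsilon$ misses $\bar y$, so some chart satisfies $\pi\ne\pi(\bar y)$ on it. For large $t$,
$$g\le f+g(\bar y)-f(\bar y)+\varepsilon+t|\pi-\pi(\bar y)|^2.$$
Applying $\Psi$ and letting $\varepsilon\downarrow0$ gives $\Psi(g)-g(\bar y)\le\Psi(f)-f(\bar y)$.

Now put $w(y):=\sup_g[\Psi(g)-g(y)]$. This function is lower semicontinuous and does not depend on $f$. We have $\Psi(f)\le f+w$ on $Q$, with equality at $\bar y$. $\square$

Let $O\subseteq\mathbb R^d$ be open and convex. Call $\varphi\colon O\times Q\to\mathbb R$ *admissible* if $\varphi$ and $\nabla_x\varphi$ are continuous and, in the convex case, $\varphi$ is jointly convex. Then $\mu:=\Psi_y\varphi$ is locally Lipschitz by (2.1).

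**Theorem 3.4.** *In either case, a rule $\Psi$ has type $-\infty$ if and only if*
$$\partial\mu(\bar x)\subseteq\{\nabla_x\varphi(\bar x,y)\mid y\in Q\}\tag{3.2}$$
*for every admissible $\varphi$ and every $\bar x\in O$.*

**Proof.** Necessity is the standard estimate for marginal functions [12]. If $y$ minimizes $\varphi(x,\cdot)+w$, then $\mu\le\varphi(\cdot,y)+w(y)$ with equality at $x$. Thus $\widehat\partial\mu(x)\subseteq\{\nabla_x\varphi(x,y)\}$, and (3.2) follows by compactness of $Q$.

For sufficiency, fix $f$ and $\zeta$. The function
$$\varphi(r,z,y):=f(y)+\frac{(\zeta(y)-z)^2}{r},\qquad r>0,\ z\in\mathbb R,$$
is admissible. Let $m$ be differentiable at $t>0$, and let $\zeta$ be centered at $t$. Then $\mu(r,z)\ge m(1/r)$ with equality at $(1/t,0)$. Hence $(-t^2m'(t),0)\in\widehat\partial\mu(1/t,0)$. By (3.2), some $y\in Q$ satisfies
$$(-t^2m'(t),\,0)=(-t^2\zeta(y)^2,\,-2t\zeta(y)).$$
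Therefore $\zeta(y)=0$ and $m'(t)=0$. Proposition 3.3 applies. $\square$

**Remark 3.5.** Convexification destroys this characterization. By (2.1), the Clarke directional derivative satisfies $\mu^\circ(\bar x;v)\le\max_y\langle\nabla_x\varphi(\bar x,y),v\rangle$. Thus the convexified estimate
$$\partial_C\mu(\bar x)\subseteq\operatorname{co}\{\nabla_x\varphi(\bar x,y)\mid y\in Q\}$$
holds for *every* rule.

## 4 Interchange Calculus for Convex and Nonconvex Functions

From here through Theorem 4.7, *all rules in the convex case are assumed to preserve convexity*. If $\Phi$ and $\Psi$ are rules on $P$ and $Q$, both sides of
$$\Phi(\Psi_y\varphi)\le\Psi(\Phi_x\varphi)\qquad\text{for all }\varphi\in\mathcal F(P\times Q)\tag{4.1}$$
are then defined. The rules *commute* if equality always holds.

**Definition 4.1.** Let $\beta\in\mathbb R$. A rule $\Psi$ is *$\beta$-convex* if, for every chart $\pi$, the functional $u\mapsto\theta(\Psi(\ell(u)))$ is convex on each segment contained in $\theta(W_\pi)$. It is *$\beta$-concave* if this functional is concave on each such segment.

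It is convenient to normalize at a base function $f$ by setting
$$\Psi^f(k):=\theta\big(\Psi(f+\ell(k))-\Psi(f)\big),$$
whenever $1+\beta k>0$ and $f+\ell(k)\in\mathcal F(Q)$. By (2.2), $\Psi^f$ arises from $\theta\circ\Psi\circ\ell$ through the affine substitution $u=\theta(f)+e^{\beta f}k$ and an increasing affine change of values. It is monotone, and for constants $c$ with $1+\beta c>0$ it satisfies
$$\Psi^f(c)=c,\qquad \Psi^f\big(c+(1+\beta c)k\big)=c+(1+\beta c)\Psi^f(k).\tag{4.2}$$

**Lemma 4.2.** *Let $\Psi$ be a rule.*

(i) *The set of $\beta$ for which $\Psi$ is $\beta$-convex is closed in $\mathbb R$. The same holds for $\beta$-concavity.*

(ii) *$\Psi$ has type $\beta\in\mathbb R$ if and only if it is both $\beta$-convex and $\beta$-concave.*

(iii) *$\Psi$ has type $\infty$ if and only if it is $\beta$-convex for all $\beta\in\mathbb R$. It has type $-\infty$ if and only if it is $\beta$-concave for all $\beta\in\mathbb R$.*

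(iv) *A nontrivial rule of type $\beta\in\mathbb R$ is not $\alpha$-convex for $\alpha>\beta$ and not $\alpha$-concave for $\alpha<\beta$. A nontrivial rule has at most one type.*

**Proof.** (i) Suppose that $\ell_\beta\big((1-s)\theta_\beta(f_0)+s\theta_\beta(f_1)\big)\in W_\pi$ for all $s\in[0,1]$. Since $W_\pi$ is open, the same holds for all parameters near $\beta$. The convexity or concavity inequality therefore passes to the limit.

(ii) For a rule of type $\beta$, the functional $\theta(\Psi(\ell(u)))=\theta(c)+e^{\beta c}\int u\,d\nu$ is affine.

Conversely, fix $\pi$ and $f\in W_\pi$. The functional $\Psi^f$ is affine on every ball in the connected open set $\{\theta(g-f)\mid g\in W_\pi\}$, and it vanishes at $0$. Hence it agrees on this set with one linear functional on $V_\pi$. That functional is positive by monotonicity, and it maps $1$ to $1$ by (4.2). By the Hahn–Banach and Riesz theorems it is given by a Radon probability measure $\gamma$ on $Q$. Thus
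$$\Psi(g)=\Psi(f)+\ell\Big(\int\theta(g-f)\,d\gamma\Big)\qquad(g\in W_\pi).\tag{4.3}$$
The right side is a rule of type $\beta$ with $\nu$ proportional to $e^{-\beta f}\gamma$. Its constant is $\Psi(0)$, because $0$ lies in the uniform closure of $W_\pi$.

For each $\pi$, the measures $\nu$ that represent $\Psi$ on this closure form a nonempty weak\* compact set. These sets shrink when coordinates are appended. A common element represents $\Psi$ on all of $\mathcal F(Q)$.

(iii) For type $\infty$ or $-\infty$, formula (2.2) exhibits $\theta\circ\Psi\circ\ell$ as a maximum or a minimum of affine functionals. This proves necessity.

Let $\Psi$ be $\beta$-convex for all $\beta$. If $\beta>0$ and $f_0,f_1\in W_\pi$, then $\beta^{-1}\log((1-s)e^{\beta f_0}+se^{\beta f_1})$ lies in $W_\pi$ for $0\le s\le1$. Indeed, at each point its Hessian dominates a convex combination of the Hessians of $f_0$ and $f_1$. Letting $\beta\to\infty$ in the midpoint inequality gives
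$$\Psi(\max\{f_0,f_1\})\le\max\{\Psi(f_0),\Psi(f_1)\}.$$
By density this holds throughout $\mathcal F(Q)$.

Put $w(y):=\sup_g[g(y)-\Psi(g)]$, so that $f-w\le\Psi(f)$. Suppose that for some $f$ this inequality is strict at every point. Then for each $y$ there is $g_y$ with $\Psi(g_y)=\Psi(f)$ and $g_y(y)>f(y)$. By compactness, the maximum of finitely many $g_y$ exceeds $f+\varepsilon$ for some $\varepsilon>0$. This gives $\Psi(f)+\varepsilon\le\Psi(f)$, which is impossible. Hence $\Psi$ has type $\infty$.

Now let $\Psi$ be $\beta$-concave for all $\beta$, and take $f$ and $\zeta$ as in Proposition 3.3. Let $m$ be differentiable at $t>0$, and let $\zeta$ be centered at $t$. With $t':=t-\beta s^2/2$,
$$f+t\zeta^2+\ell(s\zeta)=f+t'\Big(\zeta+\frac{s}{2t'}\Big)^2-\frac{s^2}{4t'}+O(|s|^3).$$
Consequently,
$$\Psi\big(f+t\zeta^2+\ell(s\zeta)\big)-m(t)\ge s^2\Big(-\frac\beta2\,m'(t)-\frac1{4t}\Big)+o(s^2).$$
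By $\beta$-concavity, for small $s$ the left side cannot be positive at both $s$ and $-s$. Thus $-\beta m'(t)\le1/(2t)$. Letting $\beta\to-\infty$ gives $m'(t)\le0$, and Proposition 3.3 applies.

(iv) Since $\nu$ is not a Dirac measure, some coordinate $\zeta$ is not $\nu$-almost everywhere constant. Take $\pi=(\zeta)$ and $f\in W_\pi$, and let $\gamma$ be the probability measure proportional to $e^{\beta f}\nu$. Subtract a constant from $\zeta$ so that $\int\zeta\,d\gamma=0$. Then
$$\Psi\big(f+\ell_\alpha(s\zeta)\big)-\Psi(f)=\frac{\beta-\alpha}{2}\,s^2\int\zeta^2d\gamma+O(|s|^3).$$
This has a strict local maximum at $s=0$ if $\alpha>\beta$, and a strict local minimum if $\alpha<\beta$. The first assertion follows. Together with (ii) and (iii) it yields the second. $\square$

The following alternative is the core of the paper.

**Theorem 4.3.** *In either case, suppose that (4.1) holds. Then for every $\beta\in\mathbb R$, the rule $\Phi$ is $\beta$-convex or the rule $\Psi$ is $\beta$-concave.*

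**Proof.** Suppose that both properties fail for some $\beta$. We show that $\Psi$ has type $-\infty$. By Lemma 4.2(iii) it is then $\beta$-concave, a contradiction.

*Step 1: touching parabolas.* By (F1), in some chart of $Q$ there are $f\in W_\pi$, $g_0\in V_\pi$, $a\in\mathbb R$ and $\kappa>0$ such that $\Psi^f(sg_0)\ge as+2\kappa s^2$ for small $|s|$. Put $g:=g_0-a$ and $c_1:=c-as$. By (4.2),
$$\Psi^f(c+sg)=c_1+(1+\beta c_1)\,\Psi^f\Big(\frac{sg_0}{1+\beta c_1}\Big)\ge c+\frac{2\kappa s^2}{1+\beta c_1}$$
for small $|c|$ and $|s|$. The same argument with reversed inequalities applies to $\Phi$. It yields $h\in W_\sigma$ and $\xi\in V_\sigma$ in some chart $\sigma$ of $P$. After decreasing $\kappa$, we have for small $|c|$ and $|s|$
$$\Phi^h(c+s\xi)\le c-\kappa s^2,\qquad \Psi^f(c+sg)\ge c+\kappa s^2.\tag{4.4}$$

*Step 2: an improved bound for $\Phi$.* Let $k(x,y)$ be $C^2$-small in the product chart. Then
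$$\varphi:=h(x)+f(y)+\ell(k)$$
belongs to $\mathcal F(P\times Q)$. In the convex case this is because the Hessian of $h(x)+f(y)$ is positive definite. For this $\varphi$, inequality (4.1) reads
$$\Phi^h(\Psi^f_yk)\le\Psi^f(\Phi^h_xk).\tag{4.5}$$
Fix a small $\eta>0$, and for small $|s|$ take
$$k:=s\xi+\eta(\xi+2\kappa s)g=2\kappa s\eta g+(s+\eta g)\xi.$$
Apply (4.4) first with $y$ fixed and then with $x$ fixed:
$$\Phi^h_xk\le2\kappa s\eta g-\kappa(s+\eta g)^2\le-\kappa s^2,$$
$$\Psi^f_yk\ge k_s:=s\xi+\kappa\eta^2(\xi+2\kappa s)^2.$$
The function $k_s$ is $C^2$-small, so $\Phi^h(k_s)$ is defined. Monotonicity and (4.5) give
$$\Phi^h(k_s)\le-\kappa s^2.\tag{4.6}$$

Let $p$ and $q$ range over a bounded set, let $\varepsilon\downarrow0$, and put $s=\varepsilon p$. Since $\xi^2\le2(\xi+2\kappa s)^2+8\kappa^2s^2$, there is a constant $C$ such that
$$\theta(\varepsilon p\xi+\varepsilon^2q\xi^2)\le s\xi+C\varepsilon^2\xi^2\le k_s+O(\varepsilon^4),$$
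where the second inequality holds once $2C\varepsilon^2\le\kappa\eta^2$. Applying $\ell$ and using (4.6), we obtain, uniformly in $p$ and $q$,
$$\Phi(h+\varepsilon p\xi+\varepsilon^2q\xi^2)\le\Phi(h)-\kappa\varepsilon^2p^2+O(\varepsilon^4).\tag{4.7}$$
The point of (4.7) is that $q$ makes no contribution of order $\varepsilon^2$.

*Step 3: $\Psi$ is an optimal value function.* Let $\zeta$ be a component of an arbitrary chart $\pi'$ of $Q$, and let $f_0\in W_{\pi'}$. Form $m$ from $f_0$ and $\zeta$ by (3.1). Fix $t>0$, let $\zeta$ be centered at $t$, and put
$$t':=t+4\kappa t^2\varepsilon^2,\qquad \varphi(x,y):=h(x)+f_0(y)+t'\big(\zeta(y)+\varepsilon\xi(x)\big)^2.$$
For small $\varepsilon$ this function is $C^2$-close to $h+f_0+t\zeta^2$, so it belongs to $\mathcal F(P\times Q)$. The definition of $m$ gives
$$\Psi_y\varphi\ge h+m(t').$$
Inequality (4.7), with $p=2t'\zeta(y)$ and $q=t'$, gives
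$$\Phi_x\varphi\le\Phi(h)+f_0+(t'-4\kappa\varepsilon^2t'^2)\zeta^2+O(\varepsilon^4)\le\Phi(h)+f_0+t\zeta^2+O(\varepsilon^4).$$
Substituting both estimates into (4.1) yields
$$m(t+4\kappa t^2\varepsilon^2)\le m(t)+O(\varepsilon^4).$$
Hence $m'(t)\le0$ wherever the derivative exists. By Proposition 3.3, $\Psi$ has type $-\infty$. $\square$

We can now classify commuting rules.

**Theorem 4.4.** *Let $\Phi$ and $\Psi$ be nontrivial rules, either convexity-preserving rules in the convex case or arbitrary rules in the continuous case. They commute if and only if they have the same type $\beta\in[-\infty,\infty]$. In particular, such a rule commutes with itself if and only if it has a type.*

**Proof.** Rules of the same type commute, by Fubini's theorem or by interchanging two minima or two maxima.

Conversely, let $\Phi$ and $\Psi$ commute. Theorem 4.3 applies to the pair in both orders. Suppose first that one of them, say $\Phi$, has a finite type $\beta$. By Lemma 4.2(iv) and Theorem 4.3, $\Psi$ is $\alpha$-concave for all $\alpha>\beta$ and $\alpha$-convex for all $\alpha<\beta$. Parts (i) and (ii) of the lemma show that $\Psi$ has type $\beta$.

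Suppose now that neither rule has a finite type. Then neither is both $\beta$-convex and $\beta$-concave for any $\beta$. Theorem 4.3 leaves exactly one of two possibilities for each real $\beta$: both rules are $\beta$-convex, or both are $\beta$-concave. These possibilities partition $\mathbb R$ into two closed sets, so one of them holds for all $\beta$. By Lemma 4.2(iii), both rules have type $\infty$ or both have type $-\infty$. $\square$

In the convex case, Proposition 3.2 tells us which $w$ and $\nu$ occur. The subdifferential calculus of commuting rules thus reduces to the formula for optimal value functions [13, Theorem 3.8] and the formulas for integrals and maxima [8]. Commutation with constants cannot be omitted from the hypotheses: the functionals $f\mapsto\|\max\{f,0\}\|_{L^2(\nu)}$ preserve convexity and commute with each other.

The theorem extends from functionals to operations that turn convex functions into convex functions.

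**Corollary 4.5.** *In the convex case, let $T\colon\mathcal F(Q)\to\mathcal F(P)$ satisfy $T(f+c)=Tf+c$. Assume the following.*

(a) *The function $(t,x)\mapsto T(\varphi(t,\cdot))(x)$ is convex for every $\varphi\in\mathcal F([0,1]\times Q)$.*

(b) *Applying $T$ to the two variables of a function in $\mathcal F(Q\times Q)$ gives the same result in both orders.*

*Then the functionals $f\mapsto Tf(x)$, $x\in P$, are rules of one common type. If this type is $-\infty$, then*
$$Tf(x)=\min_{y\in Q}\{f(y)+w(x,y)\}$$
*with $w$ jointly convex and lower semicontinuous.*

**Proof.** By (a) and Proposition 3.2(i), these functionals are convexity-preserving rules. By (b) they commute pairwise. Theorem 4.4 and Lemma 4.2(iv) give a common type.

If this type is $-\infty$, then (F2) gives $w(x,y)=\sup_f[Tf(x)-f(y)]$, which is lower semicontinuous. For a segment $(x_t,y_t)$ put $K:=\{(t,y_t)\mid 0\le t\le1\}$. Again by (F2),
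$$w(x_t,y_t)=\sup_{\rho\in\mathcal D_K}T(\rho(t,\cdot))(x_t),$$
and this is convex in $t$ by (a). $\square$

Under translation invariance, only the minimum and Prékopa's marginal remain.

**Corollary 4.6.** *Let $n\ge1$. For every compact convex $Q\subseteq\mathbb R^n$ with nonempty interior, let $\Psi_Q$ be a convexity-preserving rule that commutes with itself. Assume that $\Psi_{Q+a}(f(\cdot-a))=\Psi_Q(f)$ for $a\in\mathbb R^n$, and that*
$$\Psi_{Q'}(f|_{Q'})=\lim_{j\to\infty}\Psi_Q\big(f+j\operatorname{dist}(\cdot;Q')\big)\quad\text{whenever }Q'\subseteq Q,\ f\in\mathcal F(Q).$$
*Then there is a constant $c$ such that either $\Psi_Q(f)=c+\min_Qf$ for all $Q$ and $f$, or, for some $\beta<0$, $\Psi_Q(f)=c+\beta^{-1}\log\int_Qe^{\beta f}dy$ for all $Q$ and $f$.*

**Proof.** Each $\Psi_Q$ has a type. If it had a type $\beta\ge0$, finiteness of the limit would place $\operatorname{supp}\nu$ or $\operatorname{dom}w$ inside every $Q'\subseteq Q$, which is impossible. So $\Psi_Q$ is nontrivial, and its unique type is negative.

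The limit shows that $\Psi_{Q'}$ has the same type, with the function $w$ or the measure $e^{\beta c}\nu$ restricted to $Q'$. By (F2), a rule determines these data. They therefore fit together into one function or one nonzero Radon measure on $\mathbb R^n$. By translation invariance it is a constant or a multiple of Lebesgue measure. $\square$

In the continuous case, Theorem 4.3 also determines all one-sided interchange rules.

**Theorem 4.7.** *In the continuous case, (4.1) holds if and only if there is $\beta\in[-\infty,\infty]$ such that $\Phi$ is a pointwise supremum of rules of type $\beta$ and $\Psi$ is a pointwise infimum of rules of type $\beta$.*

**Proof.** Let $\Phi=\sup_i\Phi_i$ and $\Psi=\inf_j\Psi_j$, where all the rules have type $\beta$. Let $a_{ij}$ be the result of applying $\Phi_i$ and $\Psi_j$ to $\varphi$ in either order. By monotonicity,
$$\Phi(\Psi_y\varphi)\le\sup_i\inf_ja_{ij}\le\inf_j\sup_ia_{ij}\le\Psi(\Phi_x\varphi).$$

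Conversely, assume (4.1). The closed sets
$$I:=\{\beta\mid\Phi\text{ is }\beta\text{-convex}\},\qquad J:=\{\beta\mid\Psi\text{ is }\beta\text{-concave}\}$$
cover $\mathbb R$. If $J=\emptyset$, then $\Phi$ has type $\infty$. By (2.1), $\Psi$ is the infimum over $f$ of the rules $g\mapsto\Psi(f)+\max(g-f)$, which have type $\infty$. The case $I=\emptyset$ is symmetric.

Otherwise, connectedness gives $\beta\in I\cap J$. Fix $h\in C(P)$. Any finitely many continuous functions lie in one chart, so $\Phi^h$ is convex on the open convex set $\{k\in C(P)\mid1+\beta k>0\}$. Being continuous, it has a subgradient $\gamma$ at $0$. By monotonicity and (4.2), $\gamma$ is a probability measure. Therefore
$$\Phi(g)\ge\Phi(h)+\ell\Big(\int\theta(g-h)\,d\gamma\Big)\qquad(g\in C(P)),$$
with equality at $g=h$. The right side is a rule of type $\beta$, as in (4.3). The same argument with supergradients applies to $\Psi$. $\square$

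For convex data, Theorem 4.3 gives a necessary condition for (4.1). We do not claim a converse there.

We finish with saddle functions. Let $P$ and $Q$ be compact and convex. Let $\Phi$ be a rule on the continuous convex functions on $P$. Let $\Psi$ be a rule on the continuous *concave* functions on $Q$, defined by the same two axioms, with types given by the same formulas. A *saddle function* is a continuous $\varphi(x,y)$ that is convex in $x$ and concave in $y$.

Preservation of joint convexity is no longer assumed. Instead we assume that the functional $\Phi$ is concave and the functional $\Psi$ is convex. This guarantees that $\Phi_x\varphi$ is concave and $\Psi_y\varphi$ is convex, so both iterated expressions are defined. If neither set is a singleton, it is also necessary for that purpose, as one sees from saddle functions that are affine in one variable.

**Theorem 4.8.** *Let $\Phi$ and $\Psi$ be nontrivial rules as just described. Then $\Phi(\Psi_y\varphi)=\Psi(\Phi_x\varphi)$ for every saddle function if and only if one of the following holds.*

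(i) *Both rules have type $0$.*

(ii) *$\Phi(f)=\min(f+w)$ and $\Psi(g)=\max(g-v)$, where $w$ and $v$ are proper, lower semicontinuous and convex.*

**Proof.** In case (i) the equality is Fubini's theorem. In case (ii) we use the minimax theorem for continuous saddle functions on compact convex sets [16]. Apply it to $\varphi(x,y)+r-r'$ on the sets $\{(x,r)\mid w(x)\le r\le R\}$ and $\{(y,r')\mid v(y)\le r'\le R\}$ with $R$ large.

Conversely, assume the equality. An affine rule has type $0$: after subtracting its value at $0$, it extends to a positive linear functional on differences of convex functions, and hence to a probability measure. So suppose that one of the rules is not affine. Changing signs exchanges the roles of the two rules, and we may assume it is $\Psi$. By (F1) there are $f$, $g$ and $\kappa>0$ such that $f+sg$ is concave and
$$\Psi(f+sg)\ge\Psi(f)+\kappa s^2\quad\text{for small }|s|.$$
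Here the linear term has been removed by subtracting a constant from $g$.

Form $m$ by (3.1) from the rule $\Phi$, a convex function $h$ and a coordinate $\xi$ centered at $t>0$. The function $H(s):=\Phi(h+t\xi^2+s\xi)$ is concave and satisfies $H(s)\ge m(t)-s^2/(4t)$, with equality at $0$. Hence $H\le m(t)$ everywhere. For small $\varepsilon>0$,
$$\varphi:=h(x)+t\xi(x)^2+\varepsilon\xi(x)g(y)+f(y)$$
is a saddle function, and
$$m(t+\kappa\varepsilon^2)+\Psi(f)\le\Phi(\Psi_y\varphi)=\Psi(\Phi_x\varphi)\le m(t)+\Psi(f).$$
By Proposition 3.3, $\Phi=\min(\,\cdot+w)$ for some proper lower semicontinuous $w$.

Since $\Phi$ is nontrivial, some coordinate $\xi$ is not constant on $\operatorname{dom}w$. Then $r\mapsto\Phi(r\xi)$ lies below two affine functions with different slopes, so $\Phi$ is not affine. The symmetric argument now gives $\Psi=\max(\,\cdot-v)$.

It remains to show that $w$ is convex, the case of $v$ being symmetric. Take a coordinate $\eta$ that is not constant on $\operatorname{dom}v$, and for each $r\in\mathbb R$ choose a minimizer of $r\eta+v$. No single point is a minimizer for all $r$, so this choice is not locally constant. Thus arbitrarily close values of $r$ have distinct minimizers. Consequently, given $\varepsilon>0$, there are a continuous affine function $g$ and points $y_0\ne y_1$ with
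$$\min(g+v)=0,\qquad (g+v)(y_j)\le\varepsilon\quad(j=0,1).$$

Let $x_0\ne x_1$ belong to $\operatorname{dom}w$, put $x_s:=(1-s)x_0+sx_1$, and fix $t\in(0,1)$. Choose coordinates with $\xi(x_s)=s-t$, $\zeta(y_0)=-1$ and $\zeta(y_1)=1$. For $\rho\in\mathcal D_{[x_0,x_1]}$ and $M>0$ consider
$$\varphi:=\rho(x)+M\xi(x)\zeta(y)-g(y).$$
Testing $y_0$ and $y_1$ gives $\Psi_y\varphi\ge\rho+M|\xi|-\varepsilon$. Averaging the tests at $x_0$ and $x_1$ gives $\Phi_x\varphi\le(1-t)w(x_0)+tw(x_1)-g$. Therefore
$$\min(\rho+M|\xi|+w)-\varepsilon\le(1-t)w(x_0)+tw(x_1).$$
By (F2), the supremum of the minimum over $\rho$ and $M$ is $w(x_t)$. Letting $\varepsilon\downarrow0$ proves that $w$ is convex. $\square$
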